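\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the quartimin limit\\ of prenet penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hirose and Terada that the prenet estimator of a factor model converges almost surely to the set of population quartimin solutions when its tuning parameter tends to zero at any rate. The proof compares the estimator with a rotation of itself. The two losses are equal, so both the sampling error and the tuning parameter cancel, and no auxiliary estimator is needed. The argument applies to every continuous penalty. We also state two rotation conditions that the original proof uses tacitly, and show that the theorem is false if either is omitted.
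\end{abstract}

\section{Introduction}
In factor analysis, the covariance matrix determines the loading matrix at best up to rotation. A rotation method resolves this ambiguity by first fitting the model and then minimizing a criterion of complexity, such as quartimin \citep{carroll}. A penalization method adds the criterion to the loss and minimizes once. \citet{ht16,ht23} introduced the prenet penalty, which contains quartimin as a special case. Their asymptotic theorem \citep[Proposition 4.3]{ht16} says that in this case the penalized estimator converges almost surely to the population quartimin solutions, for every positive sequence of tuning parameters $\rho_n\to0$.

Several related results are known. \citet{hy} describe penalization as a generalization of rotation for a fixed sample. For $L^p$ criteria, \citet[Proposition 3 and Theorem 1]{liu} show that the penalized estimator approaches the rotated one for a fixed sample, and separately that the rotated one is consistent. \citet[Theorem 3.2]{pt} obtain consistency of penalized loadings after restricting the parameter space so as to fix the rotation. \citet[Theorem 5.1]{skm} obtain consistency up to an unspecified rotation.

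The difficulty in the theorem of Hirose and Terada is that $\rho_n$ may be far smaller than the sampling error of the loss. Comparing the estimator with a population solution then gives no useful bound on its penalty. The original proof therefore compares it with the two-step quartimin estimator. This calls for a consistency theorem for that estimator, which in turn rests on the consistency of the unpenalized estimator and a perturbation argument for the optimal rotation.

We avoid this chain by comparing the penalized estimator with \emph{a rotation of itself}. Rotation does not change the loss, so the estimator is already optimally rotated, whatever the sample and the tuning parameter. This property passes to limits, and the theorem follows. Cancellation of an invariant loss is a familiar device: it underlies the relation between ridge-penalized matrix factorization and the trace norm \citep{srebro}. The other ingredient is the classical consistency argument going back to \citet{wald}. Our contribution is to observe that these two suffice, and to determine the identifiability condition that the theorem needs.

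Section 2 fixes the notation and the conditions. Section 3 proves the theorem, compares the proof with the original one, and shows that the rotation conditions cannot be omitted. Section 4 concludes. References to the statement and proof of Hirose and Terada are to the arXiv version.

\section{Penalized estimation of the factor model}
Let $\theta=(\Lambda,\Psi)$, where $\Lambda=(\lambda_{ij})$ is a $p\times m$ loading matrix and $\Psi$ is the diagonal matrix of unique variances. The model covariance matrix is $\Sigma=\Lambda\Lambda^\top+\Psi$. For $T$ in the orthogonal group $\mathcal O(m)$, write $\theta T=(\Lambda T,\Psi)$. The parameter space $\Theta$ is compact and closed under these rotations, and $d$ is a metric giving its usual topology.

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with law $\mathbb P$. Given a function $q(x;\theta)$, measurable in $x$, the empirical and population losses are
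\[
\ell_n(\theta)=\frac1n\sum_{i=1}^n q(X_i;\theta),\qquad \ell_*(\theta)=E\,q(X_1;\theta).
\]
The main example is the Gaussian loss $q(x;\theta)=\frac12(\log|\Sigma|+x^\top\Sigma^{-1}x)$.

The penalty $P$ may be any continuous function on $\Theta$. The prenet penalty is
\[
P(\theta)=\sum_{i=1}^p\sum_{j<k}\Big\{\gamma|\lambda_{ij}\lambda_{ik}|+\frac{1-\gamma}{2}\lambda_{ij}^2\lambda_{ik}^2\Big\},\qquad 0\le\gamma\le1.
\]
For $\gamma=0$ it is half the quartimin criterion. A penalized estimator with tuning parameter $\rho_n$ is any measurable $\hat\theta_n\in\Theta$ such that
\begin{equation}\label{eq:min}
\ell_n(\hat\theta_n)+\rho_nP(\hat\theta_n)\le \ell_n(\theta)+\rho_nP(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}
Put
\[
\Theta_*=\argmin_{\theta\in\Theta}\ell_*(\theta),\qquad \Theta_P^*=\argmin_{\theta\in\Theta_*}P(\theta).
\]
For the prenet with $\gamma=0$, the set $\Theta_P^*$ is the set $\Theta_q^*$ of population quartimin solutions.

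The regularity conditions of Hirose and Terada are the following.
\begin{description}
\item[(C1)] The map $\theta\mapsto q(x;\theta)$ is continuous for every $x$.
\item[(C2)] $|q(x;\theta)|\le g(x)$ for all $x$ and $\theta$, where $E\,g(X_1)<\infty$.
\end{description}
By dominated convergence $\ell_*$ is continuous, so $\Theta_*$ and $\Theta_P^*$ are nonempty and compact. Conditions (C1) and (C2) also give the uniform law of large numbers \citep[Theorem 2]{jennrich}:
\begin{equation}\label{eq:ulln}
\Delta_n:=\sup_{\theta\in\Theta}|\ell_n(\theta)-\ell_*(\theta)|\longrightarrow0\qquad\text{a.s.}
\end{equation}
Its standard proof is recalled in Appendix \ref{app:ulln}.

Two further conditions concern rotation.
\begin{description}
\item[(R1)] $q(x;\theta T)=q(x;\theta)$ for all $x$, $\theta$ and $T\in\mathcal O(m)$.
\item[(R2)] Every $\theta\in\Theta_*$ has a rotation $\theta T$ in $\Theta_P^*$.
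\end{description}
Condition (R1) is the rotational indeterminacy of the factor model. It holds for every loss that depends on $\theta$ through $\Sigma$. Condition (R2) holds in particular under the usual identifiability assumption that the population minimizer is unique up to rotation.

\begin{remark}
Conditions (R1) and (R2) are not displayed in Proposition 4.3 of \citet{ht16}, but its proof uses both in deriving its equation (A1). The best rotation of the unpenalized estimator is treated there as a sample quartimin solution, which uses (R1). The best rotation of an unspecified point of $\Theta_*$ is treated as a point of $\Theta_q^*$, which is (R2). Read literally, with (C1) and (C2) alone, the proposition is false; see Section \ref{sec:nec}.
\end{remark}

\section{Properties of the penalized estimator}
\subsection{Convergence to the quartimin solutions}
The theorem of Hirose and Terada is the following proposition for the prenet with $\gamma=0$.

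\begin{prop}\label{prop:main}
Assume (C1), (C2), (R1) and (R2). If $\rho_n>0$ and $\rho_n\to0$, then
\[
\lim_{n\to\infty}d(\hat\theta_n,\Theta_P^*)=0\qquad\text{a.s.}
\]
\end{prop}

\begin{proof}
Fix an outcome for which (\ref{eq:ulln}) holds. Since $\Theta$ is compact, it suffices to show that the limit $\bar\theta$ of any convergent subsequence of $(\hat\theta_n)$ lies in $\Theta_P^*$. Limits below are taken along this subsequence.

First keep $\theta$ fixed in (\ref{eq:min}). Since $P$ is bounded and $\ell_n$ converges uniformly to the continuous function $\ell_*$, we get $\ell_*(\bar\theta)\le\ell_*(\theta)$. Thus $\bar\theta\in\Theta_*$, and (R2) gives a $T$ with $\bar\theta T\in\Theta_P^*$.

Now put $\theta=\hat\theta_nT$ in (\ref{eq:min}). The losses cancel by (R1), and division by $\rho_n$ leaves
\begin{equation}\label{eq:key}
P(\hat\theta_n)\le P(\hat\theta_nT).
\end{equation}
In the limit, $P(\bar\theta)\le P(\bar\theta T)=\min_{\Theta_*}P$. Hence $\bar\theta\in\Theta_P^*$.
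\end{proof}

\begin{remark}
The exceptional null set is that of (\ref{eq:ulln}), which does not involve $\rho_n$. The tuning parameters may therefore depend on the data, provided that they are positive and tend to zero almost surely.
\end{remark}

\begin{remark}
Inequality (\ref{eq:key}) holds for every $T$. Without (R2), the proof still shows that every limit point minimizes the population loss and has the least penalty among its own rotations.
\end{remark}

\subsection{Comparison with the original proof}
The proof in Appendix A.2 of \citet{ht16} has five steps:
\begin{enumerate}
\item convergence of the penalized estimator to $\Theta_*$;
\item convergence of the unpenalized estimator to $\Theta_*$;
\item a perturbation bound for the quartimin criterion, uniform over $\mathcal O(m)$, and a two-sided comparison of the optimal sample and population rotations;
\item consistency of the two-step quartimin estimator, deduced from steps 2 and 3;
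\item a comparison of the penalized estimator with the two-step estimator.
\end{enumerate}
We keep step 1 and replace steps 2--5 by (\ref{eq:key}). Only one estimator appears. The single rotation $T$ is chosen after the limit point, so there is no need to study how an optimal rotation varies with the sample.

Step 4 becomes a by-product. The two-step estimator minimizes $P$ among the minimizers of $\ell_n$. It therefore satisfies (\ref{eq:min}) with $\rho_n=0$, and it satisfies (\ref{eq:key}) by (R1), so the same proof gives its consistency.

\subsection{Necessity of the rotation conditions}\label{sec:nec}
Nothing in this subsection is needed for Proposition \ref{prop:main}. Its purpose is to show that (R1) and (R2) are required by the theorem itself. The first example violates only (R2), and has a correctly specified Gaussian likelihood.

\begin{example}\label{ex:gauss}
Let $p=m=2$, let $\|\cdot\|$ be the Frobenius norm, and put
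\[
\Lambda_0=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad \Sigma_0=\Lambda_0\Lambda_0^\top+2I,\qquad \mathbb P=N(0,\Sigma_0).
\]
Let $\Theta=\Theta_0\cup\Theta_1$, where
\[
\Theta_0=\{(\Lambda_0T,2I):T\in\mathcal O(2)\},\qquad \Theta_1=\{(\Lambda,I):\|\Lambda\|\le3\}.
\]
Use the Gaussian loss, the prenet with $\gamma=0$, and $\rho_n=n^{-2}$. Then (C1), (C2) and (R1) hold and $\Theta_q^*\subset\Theta_0$, but $\Pr(\hat\theta_n\in\Theta_1)\to1$. Convergence thus fails even in probability.

Moreover, almost surely the unpenalized estimate is unique up to rotation for all large $n$. This sample condition, which Hirose and Terada mention before their proposition, therefore cannot replace (R2). These claims are verified in Appendix \ref{app:ex}.
\end{example}

The next proposition shows that (R2) is the weakest condition on the population loss under which the theorem holds.

\begin{prop}\label{prop:conv}
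Let $L$ be any continuous rotation-invariant function on $\Theta$ such that (R2) fails for $\ell_*=L$. Then there are $q$ and $\mathbb P$ satisfying (C1), (C2) and (R1), with $\ell_*=L$, such that for $\rho_n=1/n$ the distance $d(\hat\theta_n,\Theta_P^*)$ does not tend to zero in probability.
\end{prop}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\begin{remark}
Condition (R1) cannot be omitted either. Take $\Theta=\Theta_0$ and $P$ as in Example \ref{ex:gauss}, so that $P$ is not constant on $\Theta$. Let $\mathbb P=N(0,I)$, $q(x;\theta)=-x_1P(\theta)$ and $\rho_n=1/n$. Then $\ell_*=0$, and (C1), (C2) and (R2) hold. The penalized loss is $(\rho_n-Z_n)P$, where $Z_n\sim N(0,1/n)$ is the sample mean of the first coordinate. So $\hat\theta_n$ \emph{maximizes} $P$ with probability tending to $1/2$.
\end{remark}

\subsection{Miscellaneous}
\subsubsection{Slowly decreasing tuning parameters}
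Under (C1) and (C2) alone, the conclusion of Proposition \ref{prop:main} holds if $\rho_n\to0$ and $\Delta_n/\rho_n\to0$ almost surely. Limit points lie in $\Theta_*$ as before. For $\theta^*\in\Theta_P^*$, inequality (\ref{eq:min}) and $\ell_*(\theta^*)\le\ell_*(\hat\theta_n)$ give
\[
P(\hat\theta_n)\le P(\theta^*)+2\Delta_n/\rho_n,
\]
which takes the place of (\ref{eq:key}). This is the usual argument for Tikhonov regularization \citep[e.g.,][]{engl}. The role of the rotation conditions is to remove the restriction on the rate.

\subsubsection{Weighted penalties}
The proof of Proposition \ref{prop:main} also applies if $P$ in (\ref{eq:min}) is replaced by a random penalty $P_n$ that converges uniformly to $P$ almost surely. Indeed, $\rho_nP_n\to0$ uniformly, and (\ref{eq:key}) holds for $P_n$ and has the same limit. This covers the weighted prenet of \citet{ht16} whenever its weights converge almost surely to finite constants and (R2) holds for the limiting penalty.

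\section{Concluding remarks}
A penalized estimator with a rotation-invariant loss is optimally rotated at every sample size. The quartimin limit of the prenet is the limiting form of this fact, which explains why the rate of the tuning parameter and the form of the penalty play no role.

Like the original theorem, our result concerns global minimizers on a compact parameter space. For a computed solution, the proof needs only two properties: its loss exceeds $\min_\Theta\ell_n$ by $o(1)$, and no rotation lowers its penalty by more than $o(1)$. It would be useful to know when practical algorithms have these properties.

\appendix
\section{Proofs for Section \ref{sec:nec}}
\subsection{Verification of Example \ref{ex:gauss}}\label{app:ex}
On $\Theta$ the eigenvalues of $\Sigma$ are bounded and at least $1$. Hence (C1), (C2) and (R1) hold, with $g(x)=C+\|x\|^2/2$ for a constant $C$.

The set $\Theta_*$ consists of the parameters with $\Sigma=\Sigma_0$. It contains $(\Lambda_0,2I)$, where $P=0$. At a point of $\Theta_*\cap\Theta_1$ we have
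\[
\Lambda\Lambda^\top=\Sigma_0-I=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
The rows of $\Lambda$ then form an angle of $60^\circ$. They cannot both lie on coordinate axes, so $P>0$. Thus $\Theta_q^*\subset\Theta_0$.

Let $S_n=n^{-1}\sum_iX_iX_i^\top$ and $W_n=\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}-I$. Let $A_n$ be the event that $S_n-I$ is positive definite with trace at most $9$ and that the eigenvalues $w_1,w_2$ of $W_n$ lie in $(-1,1)$. Since $S_n\to\Sigma_0$, almost surely $A_n$ occurs for all large $n$.

On $A_n$, the point $\tilde\theta_n=((S_n-I)^{1/2},I)$ lies in $\Theta_1$ and has $\Sigma=S_n$. This is the unique covariance matrix minimizing the Gaussian loss. Since $S_n\ne\Sigma_0$ almost surely, the unpenalized estimates are then exactly the rotations of $\tilde\theta_n$.

If $A_n$ occurs and $\hat\theta_n\in\Theta_0$, then (\ref{eq:min}) with $\theta=\tilde\theta_n$ gives
\[
\frac{\max_\Theta P}{n^2}\ge\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)
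=\frac12\sum_{j=1}^2\{w_j-\log(1+w_j)\}\ge\frac18\|W_n\|^2,
\]
because $w-\log(1+w)\ge w^2/4$ on $(-1,1)$. In particular $n(W_n)_{11}^2\le 8n^{-1}\max_\Theta P$. By the central limit theorem, $\sqrt n\,(W_n)_{11}$ converges in law to $N(0,2)$, so this inequality has probability tending to zero. Hence $\Pr(\hat\theta_n\in\Theta_1)\to1$. Finally, the disjoint compact sets $\Theta_0$ and $\Theta_1$ are at positive distance. \qed

\subsection{Proof of Proposition \ref{prop:conv}}\label{app:conv}
The function $h(\theta)=\min_{T\in\mathcal O(m)}P(\theta T)$ is continuous and rotation invariant, and $h\le P$. Since $\Theta_*$ is closed under rotation and (R2) fails, some $\theta_1\in\Theta_*$ has $h(\theta_1)>\min_{\Theta_*}P$. After rotating $\theta_1$, we may assume that $P(\theta_1)=h(\theta_1)$.

Take $\mathbb P=N(0,I)$ and $q(x;\theta)=L(\theta)-x_1h(\theta)$. Then (C1), (C2) and (R1) hold, $\ell_*=L$, and $\ell_n=L-Z_nh$ with $Z_n\sim N(0,1/n)$. Put $\theta=\theta_1$ in (\ref{eq:min}). Using $L(\hat\theta_n)\ge L(\theta_1)$ and $P\ge h$, we obtain
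\[
(\rho_n-Z_n)\,h(\hat\theta_n)\le(\rho_n-Z_n)\,h(\theta_1).
\]
The event $Z_n>\rho_n=1/n$ has probability tending to $1/2$, and on it $P(\hat\theta_n)\ge h(\hat\theta_n)\ge h(\theta_1)$. The compact set $\{\theta:P(\theta)\ge h(\theta_1)\}$ is disjoint from $\Theta_P^*$, and hence at positive distance from it. \qed

\section{The uniform law of large numbers}\label{app:ulln}
For an open ball $B$ of $\Theta$, let $u_B(x)$ and $v_B(x)$ be the supremum and infimum of $q(x;\cdot)$ over $B$. By (C1) they can be computed over a countable dense subset of $B$, so they are measurable. By (C2) they are dominated by $g$. As $B$ shrinks to its center, $E\{u_B(X_1)-v_B(X_1)\}\to0$ by dominated convergence. Given $\epsilon>0$, we can therefore cover $\Theta$ by finitely many balls for which this expectation is below $\epsilon$.

For $\theta\in B$, the value $\ell_n(\theta)$ lies between the sample means of $v_B$ and $u_B$, and $\ell_*(\theta)$ lies between their expectations. The ordinary strong law, applied to these finitely many functions, gives $\limsup_n\Delta_n\le\epsilon$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (\ref{eq:ulln}). \qed

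\begin{thebibliography}{99}
\bibitem[Carroll(1953)]{carroll}
Carroll, J. B. (1953) An analytical solution for approximating simple structure in factor analysis. \emph{Psychometrika}, \textbf{18}, 23--38.

\bibitem[Engl et al.(1989)]{engl}
Engl, H. W., Kunisch, K. and Neubauer, A. (1989) Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems}, \textbf{5}, 523--540.

\bibitem[Hirose and Terada(2016)]{ht16}
Hirose, K. and Terada, Y. (2016) Simple structure estimation via prenet penalization. arXiv:1607.01145.

\bibitem[Hirose and Terada(2023)]{ht23}
Hirose, K. and Terada, Y. (2023) Sparse and simple structure estimation via prenet penalization. \emph{Psychometrika}, \textbf{88}, 1381--1406.

\bibitem[Hirose and Yamamoto(2015)]{hy}
Hirose, K. and Yamamoto, M. (2015) Sparse estimation via nonconcave penalized likelihood in factor analysis model. \emph{Statistics and Computing}, \textbf{25}, 863--875.

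\bibitem[Jennrich(1969)]{jennrich}
Jennrich, R. I. (1969) Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, \textbf{40}, 633--643.

\bibitem[Liu et al.(2023)]{liu}
Liu, X., Wallin, G., Chen, Y. and Moustaki, I. (2023) Rotation to sparse loadings using $L^p$ losses and related inference problems. \emph{Psychometrika}, \textbf{88}, 527--553. arXiv:2206.02263.

\bibitem[Poignard and Terada(2025)]{pt}
Poignard, B. and Terada, Y. (2025) Sparse factor models of high dimension. arXiv:2307.05952, version of January 2025.

\bibitem[Srebro et al.(2005)]{srebro}
Srebro, N., Rennie, J. D. M. and Jaakkola, T. S. (2005) Maximum-margin matrix factorization. \emph{Advances in Neural Information Processing Systems}, \textbf{17}, 1329--1336.

\bibitem[Sterzinger et al.(2025)]{skm}
Sterzinger, P., Kosmidis, I. and Moustaki, I. (2025) Maximum softly penalised likelihood in factor analysis. arXiv:2510.06465.

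\bibitem[Wald(1949)]{wald}
Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, \textbf{20}, 595--601.
\end{thebibliography}

\end{document}
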